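\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sJ}{\mathsf{J}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Moderate deviations for the GSE]{Moderate deviations for the number of GSE eigenvalues in arbitrary subsets of the bulk}
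\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We count the eigenvalues of the Gaussian symplectic ensemble (GSE) in arbitrary Borel sets which stay in a fixed compact part of the bulk and whose number variance $V_n$ diverges. In contrast to the unitary ensemble, the variance does not always govern the moderate deviations. We prove a moderate deviation principle (MDP) on all scales, in which an explicit truncated variance takes its place. It follows that the central limit theorem holds for all such sets, and that the usual MDP at $a_n$ standard deviations holds if $\log a_n=o(\log V_n)$. For a comb of intervals this condition is also necessary. The proof uses the Pfaffian correlations of the sign of a GOE characteristic polynomial.}
\end{quote}

\section{Introduction}

For the Gaussian unitary ensemble (GUE), the number of eigenvalues in a set has Gaussian behaviour as soon as its variance diverges, whatever the set looks like. The central limit theorem (CLT) goes back to Costin and Lebowitz \cite{CL} and Soshnikov \cite{Sos}. The moderate deviation principle (MDP) is due to D\"oring and Eichelsbacher \cite[Theorem 1.4]{DE}. They also treat the orthogonal and symplectic ensembles (GOE and GSE), but only for intervals, since their interlacing argument makes an error at every endpoint. We ask whether the GSE obeys their theorem for arbitrary sets. It does not, and for sets in the bulk we find the theorem that replaces it.

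The normalised GSE eigenvalues $\lambda_1<\dots<\lambda_n$ have a density proportional to
\begin{equation}\label{gse}
\prod_{i<j}|\lambda_i-\lambda_j|^4\prod_i e^{-n\lambda_i^2}.
\end{equation}
Let $F$ be the distribution function of the semicircle law on $[-2,2]$. For Borel sets $D_n$ we put $N_n=\#\{i:\lambda_i\in D_n\}$ and $V_n=\V(N_n)$.

\medskip\noindent
{\bf Bulk condition $(B)$:} There is $\delta>0$ with $D_n\subset[-2+\delta,2-\delta]$ for all $n$, and $V_n\to\infty$.
\medskip

Real random variables $Z_n$ satisfy an MDP with speed $a_n^2$ and rate function $I$ if, for each Borel set $A$, all limit points of $a_n^{-2}\log P(Z_n\in A)$ lie between $-\inf_{A^\circ}I$ and $-\inf_{\bar A}I$. We write $a_n\ll b_n$ for $a_n/b_n\to0$. For the GUE, \cite[Theorem 1.4]{DE} says that
\begin{equation}\label{Zn}
Z_n=\frac{N_n-\E N_n}{a_n\sqrt{V_n}},\qquad 1\ll a_n\ll\sqrt{V_n},
\end{equation}
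satisfies the MDP with rate function $x^2/2$. The reason is that the count is distributed as a sum of independent Bernoulli variables \cite{HKPV}.

The limit theorems for symplectic counting functions that we know of concern a fixed number of intervals. These are the CLTs in \cite{CL,OR}, the local CLT in \cite{FL} and the MDP for half-lines in \cite[Theorem 4.2]{DE}. Kargin \cite{Kar} and Wang and Xu \cite{WX} give criteria for a CLT for Pfaffian processes under structural assumptions on the kernel, and \cite{WX} applies them to dilated step functions. The recent preprint \cite{Bern} obtains Bernoulli representations for intervals in general $\beta$-ensembles. Theorem \ref{comb} below shows that no such representation exists for the GSE and arbitrary sets.

Let $f_n$ be the indicator function of the unfolded set $nF(D_n)$, so that the mean spacing becomes one. Put $\hat f_n(k)=\int f_n(u)e^{2\pi\ii ku}\,du$. For $0<t<1$ we define the \emph{truncated variance}
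\begin{equation}\label{Vt}
V_n(t)=V_n-\frac12\int_{-t^2}^{t^2}|\hat f_n(1+k)|^2\,\log\frac{t^2}{|k|}\,dk .
\end{equation}
The limiting form factor of the GSE has the classical singularity $\frac14\log\frac1{|1-|k||}$ at $k=\pm1$, see \cite{Meh}. Formula \eqref{Vt} flattens this singularity at distance $t^2$. Our main result is the following.

\begin{theorem}\label{main}
Assume $(B)$. Let $t_n>0$ satisfy $t_n\to0$ and $\liminf t_n^2V_n(t_n)>0$. Then for every $\theta\in\R$
\begin{equation}\label{mgf}
\lim_{n\to\infty}\frac1{t_n^2V_n(t_n)}\log\E\, e^{\theta t_n(N_n-\E N_n)}=\frac{\theta^2}2 .
\end{equation}
In particular, if $a_n:=t_n\sqrt{V_n(t_n)}\to\infty$, then
$$
\frac{N_n-\E N_n}{a_n\sqrt{V_n(t_n)}}
$$
satisfies an MDP with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

The regime here is $1\ll a_n\ll\sqrt{V_n(t_n)}$, the exact analogue of \eqref{Zn}. The next result describes what remains true under the usual normalisation. For $\rho=0$ we read $x^2/(2\rho)$ as $0$ at $x=0$ and $+\infty$ elsewhere.

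\begin{theorem}\label{usual}
Assume $(B)$.

{\bf(1)} $(N_n-\E N_n)/\sqrt{V_n}$ converges in distribution to $N(0,1)$.

{\bf(2)} Let $1\ll a_n\ll\sqrt{V_n}$ and $\log a_n^2/\log V_n\to\kappa\in[0,1]$. Then all limit points of $V_n(a_n/\sqrt{V_n})/V_n$ lie in $[1-\kappa,1]$. Along any subsequence on which this ratio tends to $\rho$, the sequence \eqref{Zn} satisfies an MDP with speed $a_n^2$ and rate function $x^2/(2\rho)$. In particular the rate function is $x^2/2$ whenever $\log a_n=o(\log V_n)$.
\end{theorem}

The bound $1-\kappa$ is attained by a comb with one tooth per mean spacing.

\begin{theorem}\label{comb}
Let $T=T_n\le n/2$ be integers tending to infinity, and define $D_n$ by
$$
nF(D_n)=\lfloor n/4\rfloor+\bigcup_{j=1}^{T}\bigl[j,j+\tfrac12\bigr).
$$
Then $V_n\sim\frac1{2\pi^2}T\log T$. For $a_n$ and $\kappa$ as in Theorem \ref{usual}, the sequence \eqref{Zn} satisfies an MDP with speed $a_n^2$ and rate function $x^2/(2(1-\kappa))$. Moreover, for $\sqrt{T\log T}\ll k_n\ll T$,
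$$
\log P\bigl(\pm(N_n-\E N_n)\ge k_n\bigr)\sim-\frac{\pi^2k_n^2}{2T\log(T/k_n)} .
$$
\end{theorem}

\begin{remark}
We will write $N_n$ as half a GOE count plus a linear functional of a field of signs. The correlations of this field at distance $d$ decay like $\cos(2\pi d)/d$, and a comb acts on it like a magnetic field. The boundary spins of the critical planar Ising model behave similarly, with a term $h^2\log(1/h)$ in the free energy \cite{MW}. This analogy explains the length scale $t^{-2}$, but the proofs do not use it. Sets approaching the spectral edges are not treated here.
\end{remark}

Section 2 collects the facts about the GOE that we need. Section 3 splits the count in an arbitrary set into local terms, and Section 4 analyses the truncated variance. Theorem \ref{main} is proved in Section 5 and the other two theorems in Section 6. We usually drop the index $n$ and take $n$ large. Constants may depend on $\delta$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

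\section{The GOE and the sign of its characteristic polynomial}

Let $y_1<\dots<y_{2n+1}$ have a density proportional to $\prod_{i<j}|y_i-y_j|\prod_ie^{-ny_i^2/2}$. By a theorem of Forrester and Rains \cite{FR}, the vector $(y_2,y_4,\dots,y_{2n})$ has the law \eqref{gse}. Write $N^{\R}(A)=\#\{i:y_i\in A\}$ and
$$
\sigma(x)=(-1)^{\#\{i:\,y_i\le x\}}.
$$
Since $\sigma$ jumps by $2(-1)^i$ at $y_i$, we may take
\begin{equation}\label{split}
N=\tfrac12N^{\R}+\tfrac14Y,\qquad N^{\R}=N^{\R}(D),\quad Y=\int_Dd\sigma .
\end{equation}
We put $V^{\R}=\V(N^{\R})$.

The first lemma shows that the term $N^{\R}$ behaves as in the GUE. Its proof combines the particle-hole duality of discrete ensembles \cite{Bor} with a factorisation used in \cite{LPRS}.

\begin{lemma}\label{goe}
For disjoint Borel sets $A,B$ we have $\Cov(N^{\R}(A),N^{\R}(B))\le0$. For complex $s$ in a fixed neighbourhood of zero,
$$
\log\E\, e^{sN^{\R}}=s\,\E N^{\R}+\tfrac12s^2V^{\R}+O(|s|^3V^{\R}).
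$$
\end{lemma}

\begin{proof}
Superimpose the spectrum and an independent copy, with counting function $N'$, and condition on the union $\xi=(\xi_i)_{i\le4n+2}$. Let $\Delta$ denote the Vandermonde determinant. The set $S$ of indices of the first spectrum has conditional probability proportional to
$$
|\Delta(\xi_S)\Delta(\xi_{S^c})|=|\Delta(\xi)|\,\Delta(\xi_S)^2\prod_{i\in S}\prod_{j\ne i}|\xi_i-\xi_j|^{-1}.
$$
So $S$ is determinantal with a symmetric kernel, and its law is invariant under $S\mapsto S^c$. Hence
\begin{align*}
2\Cov(N^{\R}(A),N^{\R}(B))&=\E\bigl[(N^{\R}-N')(A)\,(N^{\R}-N')(B)\bigr]\\
&=4\,\E\Cov(N^{\R}(A),N^{\R}(B)\mid\xi)\le0 .
\end{align*}

Given $\xi$, the sum $N^{\R}(D)+N'(D)$ is fixed, and $N^{\R}(D)$ is a sum of independent Bernoulli variables \cite[Theorem 7]{HKPV}. Thus $\E[e^{\ii\phi(N^{\R}(D)-N'(D))}\mid\xi]$ does not vanish for $|\phi|<\pi/2$. It is real by symmetry and equals one at $\phi=0$, so it is positive. Averaging gives
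$$
|\E z^{N^{\R}}|^2=\E\, z^{N^{\R}(D)}\bar z^{N'(D)}>0\qquad(\re z>0).
$$
The polynomial $\E z^{N^{\R}}$ is therefore a product of factors of degree at most two with nonnegative coefficients. So $N^{\R}$ is distributed as a sum of independent variables with values in $\{0,1,2\}$. Taylor's formula for each summand gives the claim.
\end{proof}

Let $b(x)=\E\sigma(x)$ and, for $x\le y$, let $\cC(x,y)=\E\sigma(x)\sigma(y)$. Let $\psi_k$ be the orthonormal Hermite functions, of the form $e^{-nx^2/2}$ times a polynomial of degree $k$. They satisfy
$$
\psi_k'=\sqrt{nk/2}\,\psi_{k-1}-\sqrt{n(k+1)/2}\,\psi_{k+1},\qquad \psi_k''=-n(2k+1-nx^2)\psi_k .
$$
The projection $\Pi$ onto the span of $\psi_0,\dots,\psi_{2n-1}$ has the kernel
$$
K(x,y)=\frac{\psi_{2n}(x)\psi_{2n-1}(y)-\psi_{2n-1}(x)\psi_{2n}(y)}{x-y}.
$$
The number $\gamma=\int\psi_{2n}$ is of exact order $n^{-1/2}$. We put $q=(1-\Pi1)/\gamma$.

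The next lemma is a form of de Bruijn's formula \cite{dB}. The description of Pfaffian processes through such spin variables is familiar from the work of Tribe and Zaboronski \cite{TZ}.

\begin{lemma}\label{wick}
For $-\infty\le x_1\le\dots\le x_{2r}<\infty$,
\begin{equation}\label{pf}
\E\,\sigma(x_1)\cdots\sigma(x_{2r})=\Pf\bigl(\cC(x_i,x_j)\bigr)_{i<j}.
\end{equation}
Moreover $\cC=1+2\cI$, where $\cI$ is smooth and antisymmetric on $\R^2$, and
\begin{equation}\label{S}
\begin{gathered}
S(x,y):=\partial_x\cI(x,y)=K(x,y)+\psi_{2n}(x)q(y),\\
q'=n\psi_{2n-1},\qquad b'=-2\psi_{2n}/\gamma .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may take the $x_j$ finite and distinct. Apply the identity $\Pf(\sgn(z_j-z_i))=\prod_{i<j}\sgn(z_j-z_i)$ to
$$
z=(x_1,\dots,x_{2r},y_1,\dots,y_{2n+1},+\infty),
$$
with the $y_i$ unordered. The result is $\sgn\Delta(y)\prod_j\sigma(x_j)$. The density of the unordered spectrum is proportional to $\sgn\Delta(y)\det(\psi_{k-1}(y_i))$. By antisymmetry the determinant can be replaced by its diagonal term, and then the Pfaffian can be integrated entry by entry. So the left side of \eqref{pf} equals
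$$
\frac1{\Pf Q}\Pf\begin{pmatrix}\sgn(x_j-x_i)&\Phi(x_i)^T\\-\Phi(x_j)&Q\end{pmatrix}.
$$
Here $\Phi_k(x)=\int\sgn(y-x)\psi_k(y)\,dy$ for $0\le k\le 2n$ and $\Phi_{2n+1}=1$. The matrix $Q$ is antisymmetric, with $Q_{kl}=\int\psi_k\Phi_l$ for $k\le2n$. It is invertible by the case $r=0$. Taking the Schur complement gives \eqref{pf}, with $2\cI(x,y)=\Phi(x)^TQ^{-1}\Phi(y)$.

It follows that $S(\cdot,y)$ lies in the span of $\psi_0,\dots,\psi_{2n}$, and that
$$
\int2\cI(x,y)\psi(x)\,dx=\int\sgn(x-y)\psi(x)\,dx
$$
for every $\psi$ in this span. The choice $\psi=\psi_k'$ with $k<2n$ gives $\int S(x,y)\psi_k(x)\,dx=\psi_k(y)$. Also $\cC(-\infty,y)=b(y)=-\cC(y,\infty)$, whence $\int S(x,y)\,dx=1$. These facts determine $S$.

The function $(\Pi1)'$ is odd, and it is orthogonal to $\psi_k$ for $k\le2n-2$ because $\int\psi_k'=0$. Its scalar product with $\psi_{2n-1}$ is $-\int\Pi\psi_{2n-1}'=-n\gamma$. This gives $q'$. Finally $b'(y)=-2S(y,-\infty)=-2\psi_{2n}(y)/\gamma$.
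\end{proof}

Put $\cK=[-2+\delta/2,2-\delta/2]$ and $\cB=nF(\cK)$. From now on we regard $\sigma$, $b$ and $\cC$ as functions of the unfolded variables $u=nF(x)$ and $v=nF(y)$. Let $\varrho_1,\varrho_2$ be the correlation functions of the unfolded GOE spectrum. The letters $\epsilon,\epsilon'$ denote signs.

\begin{lemma}\label{asym}
There are functions $A_\epsilon$ and $M_{\epsilon\epsilon'}$, bounded in $C^1$ uniformly in $n$, such that for $u\le v$ in $\cB$ and $j,k\in\{0,1\}$
\begin{equation}\label{b}
\partial^jb(u)=n^{-1/2}\sum_\epsilon(2\pi\ii\epsilon)^je^{2\pi\ii\epsilon u}A_\epsilon\bigl(\tfrac un\bigr)+O(n^{-3/2})
\end{equation}
and
\begin{multline}\label{C}
\partial_u^j\partial_v^k\cC(u,v)=\sum_{\epsilon,\epsilon'}(2\pi\ii\epsilon)^j(2\pi\ii\epsilon')^ke^{2\pi\ii(\epsilon u+\epsilon'v)}\\
\times\Bigl[\frac{1_{\{\epsilon\ne\epsilon'\}}}{2\pi^2(1+v-u)}+\frac1nM_{\epsilon\epsilon'}\bigl(\tfrac un,\tfrac vn\bigr)\Bigr]+O\bigl((1+v-u)^{-2}\bigr).
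\end{multline}
Moreover $\varrho_1\le C$ on $\cB$, and there is a fixed $\ell_0\in\{\frac12,\frac14,\frac18,\dots\}$ such that $\varrho_1(u)\varrho_1(v)-\varrho_2(u,v)\ge1$ for $u,v\in\cB$ with $|u-v|\le2\ell_0$.
\end{lemma}

\begin{proof}
Fix a smooth probability density $\chi$ with compact support in $(-2,-2+\delta/2)$. We work on a symmetric compact subinterval of $(-2,2)$ containing this support and $\cK$.

Call a function a \emph{wave} if, for each fixed $r$, it can be written as $\sum_\epsilon B_\epsilon(x)e^{2\pi\ii\epsilon nF(x)}$ with amplitudes $B_\epsilon$ bounded in $C^r$ uniformly in $n$. The complete Plancherel--Rotach expansion, which may be differentiated, shows that $\psi_{2n}$ and $\psi_{2n-1}$ are waves and that $K(x,x)=2nF'(x)+O(1)$, see \cite{DKMVZ}. By repeated integration by parts, a primitive of a wave is a constant plus $n^{-1}$ times a wave. For the same reason the integral of a wave against a fixed test function is $O(n^{-\infty})$.

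Since $b$ is odd, \eqref{S} shows that $\sqrt n\,b$ is a wave. This is \eqref{b}. Repeated use of the differential equation gives $\int\chi\psi_k=O((nk)^{-r})$ for every $r$, uniformly in $k\ge2n$. Hence $\chi-\Pi\chi=O(n^{-\infty})$ in $L^1$ and in $L^\infty$. In particular $\int\chi q=O(n^{-\infty})$, so $q$ is a wave as well.

Insert these representations into \eqref{S}. In the numerator of $K$, the amplitudes with $\epsilon=\epsilon'$ vanish at $y=x$, and the other two are opposite there. Subtracting the values at $y=x$ we get
\begin{equation}\label{Swave}
S(x,y)=\alpha(x)\frac{\sin2\pi(u-v)}{\pi(x-y)}+\sum_{\epsilon,\epsilon'}B_{\epsilon\epsilon'}(x,y)e^{2\pi\ii(\epsilon u+\epsilon'v)},
\end{equation}
with $\alpha$ and $B_{\epsilon\epsilon'}$ bounded in $C^3$. Putting $y=x$ shows $\alpha=1+O(1/n)$.

Consider first $d=v-u\le1$. By \eqref{Swave} and the antisymmetry of $\cI$, the derivatives in \eqref{C} converge uniformly to those of $1-\frac2\pi\mathrm{Si}(2\pi d)$, where $\mathrm{Si}$ is the sine integral. So they are bounded, which is all that \eqref{C} asserts in this range. Applying \eqref{pf} to the endpoints of short intervals gives $\varrho_1(u)=\frac12\partial_u\cC(u,v)|_{v=u}$ and
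$$
\varrho_1(u)\varrho_1(v)-\varrho_2(u,v)=\tfrac14\bigl(\cC\,\partial_u\partial_v\cC-\partial_u\cC\,\partial_v\cC\bigr).
$$
The limit of the right side equals $4$ at $d=0$. This proves the last assertion.

Now let $d\ge1$. Put $\zeta(x)=\int_{-\infty}^x\chi$ and $\omega(y)=\int\chi(x)\cI(x,y)\,dx$. By antisymmetry, $\int\chi\omega=0$ and
$$
\omega'=-\Pi\chi-\psi_{2n}\int\chi q=-\chi+O(n^{-\infty}).
$$
Thus $\omega=\frac12-\zeta+O(n^{-\infty})$, and $1+2\omega=O(n^{-\infty})$ in $C^1(\cK)$. We have
$$
\cC(u,v)=2\int_{-\infty}^x\zeta(x')S(x',y)\,dx'+1+2\omega(y).
$$
Insert \eqref{Swave} and integrate by parts twice. The first boundary term is
$$
\frac{\alpha(x)\cos2\pi d}{\pi^2nF'(x)(y-x)}+\frac1n\sum_{\epsilon,\epsilon'}\frac{B_{\epsilon\epsilon'}(x,y)}{\pi\ii\epsilon F'(x)}e^{2\pi\ii(\epsilon u+\epsilon'v)},
$$
and the rest is $O(d^{-2})$. The function $\frac1{F'(x)(y-x)}-\frac1{F(y)-F(x)}$ is smooth, and $(nd)^{-1}\le d^{-2}$. So we obtain \eqref{C} for $j=k=0$. For $j=0$, $k=1$ we differentiate under the integral first. The terms in which $\partial_v$ does not fall on an exponential contribute $O(d^{-2})$. For $j=1$ the formula is read off from \eqref{Swave} directly.
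\end{proof}

\section{The counting function of an arbitrary set}

We assume $(B)$ for the rest of the paper. For fixed $n$, the quantities $\E N$, $V$, $V(t)$ and $\E e^{sN}$ are continuous in $f\in L^1$, uniformly in $t,|s|\le1$. After decreasing $\delta$ slightly, we may therefore assume that $f$ is the indicator function of a finite union of intervals with dyadic endpoints. No estimate will depend on the number of these intervals.

Cut the line at the multiples of $\ell_0$. On each piece let $f_0$ be a value, $0$ or $1$, which $f$ takes on at least half of the piece. Put
$$
f_1=f-f_0,\qquad d\nu=|df_0|+|f_1|\,du,\qquad m=\nu(\R).
$$
The number $m$ measures the boundary of the set at the scale of the mean spacing. The measure $\nu$ lives in $\cB$ and satisfies
\begin{equation}\label{growth}
\nu(I)\le C(1+|I|)\quad\text{for all intervals }I.
\end{equation}
In particular $m\le Cn$.

\begin{lemma}\label{mV}
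We have $m\le CV^{\R}$.
\end{lemma}

\begin{proof}
The total number of points is fixed, so $V^{\R}=-\Cov(N^{\R}(D),N^{\R}(D^c))$. By Lemmas \ref{goe} and \ref{asym},
$$
V^{\R}\ge\sum_{I,I'}\int_If\int_{I'}(1-f),
$$
where the sum runs over equal or adjacent pieces. A term with $I=I'$ is at least $\frac12\ell_0\int_I|f_1|$. Each jump of $f_0$ produces a term of size at least $\ell_0^2/4$.
\end{proof}

For an interval $B$ put
$$
Y(B)=\int_Bf_1\,d\sigma-\int_B\sigma\,df_0 .
$$
Integration by parts shows $Y=Y(\cB)$ almost surely.

We now introduce finite matrices. Take a dyadic grid of mesh $h$, so fine that $f$ and $f_0$ are constant on each grid interval. We define random variables $X_i$ with positions $u_i$, weights $w_i$ and coefficients $e_i$ as follows.
\begin{itemize}
\item A jump $j$ of $f_0$ at $u_j$ has $X_j=\sigma(u_j)$, $w_j=1$ and $e_j=f_0(u_j-)-f_0(u_j+)$.
\item A grid interval $g=(u,u+h)\subset\cB$ has two indices $g',g''$, both with position $u$ and weight $h$. We put $e_{g'}=0$, $e_{g''}=\sqrt h\,f_1(g)$ and
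$$
X_{g'}=\sqrt h\,\sigma(u),\qquad X_{g''}=\bigl(\sigma(u+h)-\sigma(u)\bigr)/\sqrt h .
$$
\item An additional index $0$ has $X_0=\sigma(-\infty)=1$ and $e_0=0$.
\end{itemize}
The indices are ordered from left to right, with $g'<g''$ and with each jump placed between the two neighbouring grid intervals. Then
$$
Y=\sum_ie_iX_i,\qquad\sum_ie_i^2=m .
$$
Also $N_h:=-\frac12\sum_gf(g)X_{g'}X_{g''}$ converges boundedly to $N^{\R}$ as $h\to0$, almost surely.

Let $\sJ$ be the antisymmetric matrix with $\sJ_{ij}=\E X_iX_j$ for $i<j$. By \eqref{pf} and multilinearity,
\begin{equation}\label{wickX}
\E\prod_{i\in A}X_i=\Pf\sJ_A\quad\text{for all index sets $A$ of even size.}
\end{equation}

\begin{lemma}\label{J}
Uniformly in $h$, we have $\|\sJ\|\le C$ and, for $i,j\ne0$,
\begin{equation}\label{Jij}
|\sJ_{ij}|\le\frac{C\sqrt{w_iw_j}}{1+|u_i-u_j|},\qquad|\sJ_{0i}|\le C\sqrt{w_i/n},\qquad\sum_k\sJ_{ik}^2\le Cw_i .
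\end{equation}
Moreover $|\E Y|+|\Cov(N^{\R},Y)|\le C\sqrt m$.
\end{lemma}

\begin{proof}
The total weight in a unit interval is bounded, and $\sJ_{g'g''}=\cC(u,u+h)-1=O(h)$. Every other entry with $0<i<j$ is $\sqrt{w_iw_j}$ times an average of one of the derivatives in \eqref{C}. Together with \eqref{b} this gives \eqref{Jij}. More precisely, with $p_i=\lfloor u_i\rfloor$,
$$
\sJ_{ij}=\sum_\epsilon\frac{\xi_i^\epsilon\xi_j^{-\epsilon}}{p_j-p_i}1_{\{p_i\ne p_j\}}+\sqrt{w_iw_j}\;O\Bigl(\frac1{(1+|p_i-p_j|)^2}+\frac1n\Bigr),
$$
where $|\xi_i^\epsilon|\le C\sqrt{w_i}$. The first term is a bounded matrix by Hilbert's inequality, and the second is bounded by Schur's test. The row with index $0$ has bounded length. Hence $\|\sJ\|\le C$, and $|\E Y|=|(\sJ e)_0|\le C\sqrt m$.

For $i\notin\{0,g',g''\}$, formula \eqref{wickX} gives
$$
\Cov(X_i,X_{g'}X_{g''})=\sJ_{0g''}\sJ_{ig'}-\sJ_{0g'}\sJ_{ig''}.
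$$
Multiply the right side by $e_if(g)$ and sum over all $i$ and $g$. The result is at most $\|\sJ\|^2\sqrt m$ in modulus. For $i=g''$ both sides are $O(\sqrt{h/n})$, because $X_{g'}X_{g''}^2=-2X_{g''}$. These terms contribute $O(m/\sqrt n)=O(\sqrt m)$. Now let $h\to0$.
\end{proof}

\section{The truncated variance}

The oscillation of $\sigma$ singles out the complex measure
$$
d\mu=e^{2\pi\ii u}(2\pi\ii f_1\,du-df_0),\qquad|\mu|\le2\pi\nu .
$$
We write $\mu^+=\mu$ and $\mu^-=\bar\mu$. Its Fourier transform is
\begin{equation}\label{muhat}
\hat\mu(k)=2\pi\ii\bigl[(1+k)\hat f(1+k)-k\hat f_1(1+k)\bigr].
\end{equation}
We have $\int|\hat f_1|^2\le m$. Majorising an indicator function by a Gaussian and using \eqref{growth}, we also get
\begin{equation}\label{unit}
\int_r^{r+1}|\hat\mu|^2\le Cm\qquad(r\in\R).
\end{equation}
For $0<\eta\le1$ put
$$
\cR(\eta)=\int_{-\eta}^\eta|\hat\mu(k)|^2\log\frac\eta{|k|}\,dk=\iint G_\eta(u-v)\,d\mu(u)\,d\bar\mu(v),
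$$
where $G_\eta(d)=\mathrm{Si}(2\pi\eta d)/(\pi d)$. This kernel satisfies
\begin{equation}\label{G}
|G_\eta(d)|\le C\min\Bigl(\eta,\frac1{|d|}\Bigr),\quad|G_\eta'|\le C\eta^2,\quad\Bigl|2G_\eta(d)-\frac1{1+|d|}\Bigr|\le\frac C{\eta d^2}.
\end{equation}
For $|k|\le\frac12$, formula \eqref{muhat} gives
$$
4\pi^2|\hat f(1+k)|^2=|\hat\mu(k)|^2+O\bigl(|k|(|\hat\mu(k)|^2+|\hat f_1(1+k)|^2)\bigr).
$$
Since $|k|\log(t^2/|k|)\le t^2$, it follows that for small $t$
\begin{equation}\label{VR}
V-V(t)=\frac1{8\pi^2}\cR(t^2)+O(t^2m).
\end{equation}

If the interval $B$ lies to the left of $B'$, then \eqref{C} gives
\begin{multline}\label{YY}
\E Y(B)Y(B')=\frac1{\pi^2}\re\iint_{B\times B'}\frac{d\mu(u)\,d\bar\mu(v)}{1+|u-v|}\\
+\frac1n\sum_{\epsilon,\epsilon'}\iint_{B\times B'}M_{\epsilon\epsilon'}\bigl(\tfrac un,\tfrac vn\bigr)\,d\mu^\epsilon d\mu^{\epsilon'}+O\Bigl(\iint_{B\times B'}\frac{d\nu\,d\nu}{(1+|u-v|)^2}\Bigr).
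\end{multline}
Sum this over all pairs of jumps and grid intervals. The diagonal terms add up to $O(m)$, so
\begin{equation}\label{Y2}
\E Y^2=\frac2{\pi^2}\cR(1)+O(m).
\end{equation}
With \eqref{split} and Lemma \ref{J} we obtain
\begin{equation}\label{Vfull}
V=\frac14V^{\R}+\frac1{8\pi^2}\cR(1)+O(1+m).
\end{equation}
By \eqref{growth} and \eqref{G} we have $\cR(1)\le Cm\log(2+m)$. So Lemma \ref{mV} and $(B)$ imply
\begin{equation}\label{VVR}
V^{\R}\to\infty,\qquad V\le CV^{\R}\log V^{\R}.
\end{equation}

Now let $t=t_n\to0$. We measure errors against
$$
\Theta=V^{\R}+\cR(1)-\cR(t^2).
$$
Note that $\Theta\to\infty$ and $m\le C\Theta$. Fix $\tau\in(0,1)$ and put $L=\tau/t^2$. Cut $\cB$ at dyadic points into consecutive \emph{blocks} $B_1,\dots,B_p$, closed on the left, such that $\nu(B_k)\le L+2$ for all $k$ and $\nu(B_k)\ge L$ for $k<p$. There are $p-1\le m/L$ cuts. Put $Y_k=Y(B_k)$.

The next proposition says that truncating the variance amounts to discarding the correlations of $\sigma$ between different blocks.

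\begin{proposition}\label{blocks}
For every sequence $t\to0$ and every fixed $\tau$,
\begin{gather}
\sum_k|\E Y_k|=o(\sqrt\Theta),\qquad\sum_{k\ne l}(\E Y_kY_l)^2=o(L\Theta),\label{small}\\
V(t)=\frac14V^{\R}+\frac1{16}\sum_k\E Y_k^2+o(\Theta).\label{Vblocks}
\end{gather}
Moreover $c\Theta\le V(t)\le C\Theta$ for large $n$, with $c>0$ and $C$ depending only on $\delta$.
\end{proposition}

We first show that $\mu$ is small against slowly varying kernels. The reason is that spectral mass near $k=0$ enters $\Theta$ with a large logarithmic weight.

\begin{lemma}\label{slow}
Let $\ell=\min(t^{-1},\sqrt n)$ and $r\gg\ell$. Let $\Psi$ be a kernel on $\cB^2$ which vanishes for $|u-v|>r$, is $O(1/r)$, and has Lipschitz constant $O(1/r^2)$ on each $B_k\times B_l$. Then $\iint\Psi\,d\mu^\epsilon d\mu^{\epsilon'}=o(\Theta)$.
\end{lemma}

\begin{proof}
For $t^2\le\eta<1$ the definition of $\Theta$ gives $\int_{-\eta}^\eta|\hat\mu|^2\le\Theta/\log(1/\eta)$. We use this with $\eta=\ell^{-1/2}$, and \eqref{unit} for larger frequencies. By Plancherel's theorem,
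$$
\frac1{\ell^2}\int|\mu([u,u+\ell))|^2du=\int|\hat\mu(k)|^2\Bigl(\frac{\sin\pi k\ell}{\pi k\ell}\Bigr)^2dk\le\frac{2\Theta}{\log\ell}+\frac{Cm}\ell .
$$
Averaging over shifts, we find a partition of the line into cells $I$ of length $\ell$ with $\sum_I|\mu(I)|^2=o(\ell\Theta)$.

The cells containing a cut have total $\nu$-mass $O(m\ell/L)=o(m)$. The integral of $|\Psi|$ against $\nu$ in either variable is bounded, so these cells may be discarded. On each product of two remaining cells we replace $\Psi$ by one of its values. The error is $O(m\ell/r)=o(m)$. Each cell interacts with $O(r/\ell)$ others, so what is left is $O(\ell^{-1}\sum_I|\mu(I)|^2)=o(\Theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blocks}]
Lemma \ref{slow} allows an arbitrary sign on each $B_k\times B_l$, so it also controls sums of absolute values. By \eqref{b},
$$
\E Y_k=n^{-1/2}\sum_\epsilon\int_{B_k}A_\epsilon(u/n)\,d\mu^\epsilon+O(\nu(B_k)n^{-3/2}).
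$$
The error terms sum to $O(\sqrt m/n)$. The square of any signed sum of the main terms is covered by Lemma \ref{slow} with $r=n$. This proves the first estimate in \eqref{small}.

Next put
$$
H_{kl}=\frac2{\pi^2}\re\iint_{B_k\times B_l}G_{t^2}(u-v)\,d\mu(u)\,d\bar\mu(v).
$$
We claim that, for every fixed $j\ge0$,
\begin{equation}\label{H}
\sum_{k\ne l}|\E Y_kY_l-H_{kl}|=o(\Theta),\qquad\sum_k|H_{k,k+j}|=o(\Theta).
\end{equation}
Write $d=|u-v|$. By \eqref{growth}, the pairs $(u,v)$ on different sides of a given cut satisfy
\begin{equation}\label{cut}
\iint_{d\le r}\frac{d\nu\,d\nu}{1+d}\le C(1+r),\qquad\iint_{d\le L}\frac{d\nu\,d\nu}{(1+d)^2}\le C\log L .
\end{equation}
Hence the error terms in \eqref{YY} sum to $O(mL^{-1}\log L)=o(m)$. The terms containing $M_{\epsilon\epsilon'}$ give $o(\Theta)$, by Lemma \ref{slow} with $r=n$.

There remains the kernel $(1+d)^{-1}-2G_{t^2}(d)$ between different blocks. Fix a large number $A$ and split this kernel with smooth cutoffs into three ranges.
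\begin{itemize}
\item The range $d\le2L/A$ contributes $O(m/A+m/L)$, by \eqref{cut}.
\item The range $d\ge AL$ contributes $O(m/(\tau A))$, by \eqref{G}.
\item The range $L/A\le d\le2AL$ contributes $o(\Theta)$, by Lemma \ref{slow} with $r=2AL$.
\end{itemize}
Letting $n\to\infty$ and then $A\to\infty$ proves the first claim in \eqref{H}. For the second claim, the range $d\ge AL$ contributes $O(m/A)$ because $\nu(B_{k+j})\le L+2$. The rest is again covered by Lemma \ref{slow}.

From \eqref{YY}, \eqref{growth} and \eqref{cut} we get $|\E Y_kY_l|\le CL/|k-l|$ for $k\ne l$. If $p\ge2$, then $pL\le2m$, and therefore
$$
\sum_{k\ne l}(\E Y_kY_l)^2\le CL\sum_{0<|k-l|\le j}|\E Y_kY_l|+\frac{CLm}j .
$$
By \eqref{H} the first term is $o(L\Theta)$ for each fixed $j$. This completes \eqref{small}.

By \eqref{split}, Lemma \ref{J} and \eqref{small}, we have $V=\frac14V^{\R}+\frac1{16}\E Y^2+o(\Theta)$. By \eqref{H} with $j=0$,
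$$
\sum_{k\ne l}\E Y_kY_l=\frac2{\pi^2}\cR(t^2)+o(\Theta).
$$
Now \eqref{Vblocks} follows from \eqref{VR}. In particular $V^{\R}\le4V(t)+o(\Theta)$. On the other hand, \eqref{VR} and \eqref{Vfull} give
$$
V(t)=\frac1{8\pi^2}\bigl(\cR(1)-\cR(t^2)\bigr)+O(V^{\R}).
$$
These two relations yield $c\Theta\le V(t)\le C\Theta$.
\end{proof}

\section{Moderate deviations on all scales}

The moment generating function may have zeros in the disc $|s|\le t$, so we do not expand its logarithm. We prove only an upper bound, but for complex arguments. The lower bound will then follow from subharmonicity.

\begin{proposition}\label{upper}
Under the assumptions of Theorem \ref{main}, put
$$
U_n(z)=\frac1{t^2V(t)}\log\bigl|\E\, e^{zt(N-\E N)}\bigr|-\re\frac{z^2}2 .
$$
Then $\limsup_n\sup_{|z|\le R}U_n(z)\le0$ for every $R>0$.
\end{proposition}

\begin{proof}
Put $s=zt$. By Proposition \ref{blocks}, $t^2\Theta$ is bounded below. Constants may now depend on this lower bound and on $R$, but not on $\tau$ or $h$. We take $\tau$ small, and the grid of Section 3 so fine that it contains the cuts.

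\medskip\noindent\emph{Step 1: a determinant.}
Checking the possible values of the signs gives
\begin{equation}\label{prod}
e^{sN_h/2+sY/4}=\cosh(s/4)^{m_0}\prod_j(1+c_jX_j)\prod_g\bigl(1+c_{g''}X_{g''}+d_gX_{g'}X_{g''}\bigr).
\end{equation}
Here $m_0$ is the number of jumps of $f_0$, $c_j=e_j\tanh(s/4)$, and
$$
c_{g''}=\frac{\sqrt h}2e^{sf(g)/2}\sinh\frac{sf_1(g)}2,\qquad d_g=\frac12\Bigl(1-e^{sf(g)/2}\cosh\frac{sf_1(g)}2\Bigr).
$$
Put $c_{g'}=0$ and $c_0=1$. Then $c_i=\frac s4e_i(1+O(t))$ for $i\ne0$.

Let $\sE$ be the antisymmetric matrix with $\sE_{g'g''}=d_g$, and $\sE_{ij}=c_ic_j$ for all other $i<j$. The row $g'$ has at most one nonzero entry, in the adjacent column $g''$. Also $\Pf(c_ic_j)_{i<j}=\prod_ic_i$. Hence the product over $j$ and $g$ in \eqref{prod} equals
$$
\sum_{|A|\text{ even}}\Pf\sE_A\prod_{i\in A}X_i,
$$
where the index $0$ completes the monomials of odd degree. We now use \eqref{wickX} and the minor summation formula $(\sum_A\Pf\sE_A\Pf\sJ_A)^2=\det(1-\sE\sJ)$, see \cite{Ste}. This gives
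\begin{equation}\label{det}
\bigl(\E\, e^{sN_h/2+sY/4}\bigr)^2=\cosh(s/4)^{2m_0}\det(1-\sE\sJ).
\end{equation}

Regard $\{0\}$ as an additional block $B_0$, and write $\sE=\sE_0+\sE_1+\sE_2$ as follows.
\begin{itemize}
\item $\sE_0$ has the entries $d_g^0=\frac12(1-e^{sf(g)/2})$ at the places $(g',g'')$.
\item $\sE_1$ has the entries $d_g-d_g^0$, and the entries $c_ic_j$ within a block.
\item $\sE_2$ has the entries $c_ic_j$ between different blocks.
\end{itemize}
We have $\|\sE_0\|\le Ct$ and $\|\sE_1\|\le Ct^2L=C\tau$. By Lemma \ref{J}, the antisymmetric matrices
$$
\sJ_0=\sJ(1-\sE_0\sJ)^{-1},\qquad\sJ_1=\sJ\bigl(1-(\sE_0+\sE_1)\sJ\bigr)^{-1}
$$
exist, and $\|\sJ_1-\sJ\|\le C\tau$ for large $n$. The determinant factorises as
\begin{equation}\label{three}
\det(1-\sE\sJ)=\det(1-\sE_0\sJ)\,\det(1-\sE_1\sJ_0)\,\det(1-\sE_2\sJ_1).
\end{equation}
By the argument leading to \eqref{det}, the first factor is $(\E e^{sN_h/2})^2$.

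\medskip\noindent\emph{Step 2: inside the blocks.}
We use the inequality $\log|\det(1-B)|\le-\re\Tr B+\frac12\|B\|_2^2$, valid for every matrix $B$. Note that
$$
d_g-d_g^0=-\frac{s^2}{16}f_1(g)^2(1+O(t)).
$$
Let $\mathsf P$ be the coordinate projection onto the jumps and the indices $g',g''$ with $f_1(g)\ne0$. Then $\sE_1=\mathsf P\sE_1$. The entries $c_ic_j$ of $\sE_1$ have square sum $O(t^4\sum_k\nu(B_k)^2)$. So Lemma \ref{J} gives
$$
\|\sJ\mathsf P\|_2^2\le Cm,\qquad\|\sE_1\sJ\|_2^2\le Ct^4mL=C\tau t^2m .
$$
The second bound also holds for $\sE_1\sJ_0$. Since $\sJ_0-\sJ=\sJ(1-\sE_0\sJ)^{-1}\sE_0\sJ$, we have
$$
|\Tr\sE_1(\sJ_0-\sJ)|\le Ct\,\|\sE_1\sJ\|_2\,\|\sJ\mathsf P\|_2\le C\sqrt\tau\,t^2m .
$$
Next, $-\frac12\Tr\sE_1\sJ=\sum_{i<j}(\sE_1)_{ij}\sJ_{ij}$ and $\sJ_{g'g''}=-\frac h2\E X_{g''}^2$. By \eqref{Jij}, the sum of $|e_ie_j\sJ_{ij}|$ over pairs in a common block is $O(m\log L)$. Therefore
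$$
m_0\log\cosh\frac s4-\frac12\Tr\sE_1\sJ=\frac{s^2}{32}\sum_k\E Y_k^2+O(t^3m\log L).
$$
Since $t\log L\to0$, we conclude that for large $n$
\begin{equation}\label{inside}
m_0\log\Bigl|\cosh\frac s4\Bigr|+\frac12\log|\det(1-\sE_1\sJ_0)|\le\re\frac{s^2}{32}\sum_k\E Y_k^2+C\sqrt\tau\,t^2\Theta .
\end{equation}

\medskip\noindent\emph{Step 3: between the blocks.}
Write $\sE_2=\mathsf U\Sigma\mathsf U^T$, where $\mathsf U_{ik}=c_i1_{\{i\in B_k\}}$ and $\Sigma=(\sgn(l-k))_{0\le k,l\le p}$. Then
$$
\det(1-\sE_2\sJ_1)=\det(1-\Sigma\Gamma),\qquad\Gamma=\mathsf U^T\sJ_1\mathsf U .
$$
If we replace $\sJ_1$ by $\sJ$, and $c_i$ by $se_i/4$ for $i\ne0$, then $\Gamma$ becomes the antisymmetric matrix $\Gamma^0$ with
$$
\Gamma^0_{0l}=\frac s4\E Y_l,\qquad\Gamma^0_{kl}=\frac{s^2}{16}\E Y_kY_l\quad(1\le k<l).
$$
By \eqref{small}, $\|\Gamma^0\|_2=o(t\sqrt\Theta)$.

The columns of $\mathsf U$ with $k\ge1$ have disjoint supports. They form a matrix of operator norm $O(\sqrt\tau)$ and Hilbert--Schmidt norm $O(t\sqrt m)$. Since $\Gamma_{00}=\Gamma^0_{00}=0$, it follows that $\|\Gamma-\Gamma^0\|_2\le C\tau^{3/2}(1+t\sqrt m)$. So for large $n$
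$$
\|\Gamma\|_2\le C\tau^{3/2}\,t\sqrt\Theta,\qquad p+1\le\frac mL+2\le\frac{Ct^2\Theta}\tau .
$$

The normal matrix $\Sigma$ has the eigenvalues $\ii\cot\frac{\pi(2j-1)}{2(p+1)}$, $1\le j\le p+1$. Its singular values therefore satisfy $s_j(\Sigma)\le C(p+1)/j$. Also $s_j(\Gamma)\le\|\Gamma\|_2/\sqrt j$. Hence
$$
s_{2j-1}(\Sigma\Gamma)\le s_j(\Sigma)s_j(\Gamma)\le Xj^{-3/2},\qquad X=C\sqrt\tau\,(t^2\Theta)^{3/2}.
$$
By Weyl's inequality $|\det(1-B)|\le\prod_j(1+s_j(B))$ we get
\begin{equation}\label{between}
\log|\det(1-\Sigma\Gamma)|\le2\int_0^\infty\log(1+Xx^{-3/2})\,dx=CX^{2/3}\le C\tau^{1/3}t^2\Theta .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We combine \eqref{det}--\eqref{between}, let $h\to0$ and apply Lemma \ref{goe}. For large $n$ this gives
$$
\log|\E e^{sN}|\le\re\Bigl[\frac s2\E N^{\R}+\frac{s^2}2\Bigl(\frac14V^{\R}+\frac1{16}\sum_k\E Y_k^2\Bigr)\Bigr]+C\tau^{1/3}t^2\Theta .
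$$
By \eqref{small}, replacing $\frac12\E N^{\R}$ by $\E N$ costs $o(t\sqrt\Theta)=o(t^2\Theta)$. By \eqref{Vblocks}, the inner bracket is $V(t)+o(\Theta)$. Since $\Theta\le CV(t)$, the upper limit in the proposition is at most $C\tau^{1/3}$. Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Lambda_n(\theta)$ be the expression under the limit in \eqref{mgf}. Proposition \ref{upper} gives $\limsup\Lambda_n(\theta)\le\theta^2/2$, locally uniformly. The functions $\Lambda_n$ are convex and nonnegative, so they are uniformly Lipschitz on compact sets.

The functions $U_n$ are subharmonic and vanish at zero. Hence their integrals over the disc $|z|\le R$ are nonnegative. Together with Proposition \ref{upper}, this shows that $U_n\to0$ in $L^1$ of every such disc. For real $\theta$ we can therefore choose $z_n\to\theta$ with $U_n(z_n)\to0$. Then
$$
\Lambda_n(\re z_n)\ge U_n(z_n)+\re\frac{z_n^2}2\longrightarrow\frac{\theta^2}2 .
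$$
The Lipschitz bound now gives \eqref{mgf}. The MDP follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.
\end{proof}

\section{The range of the Gaussian rate function}

It remains to compare $V(t)$ with $V$.

\begin{proof}[Proof of Theorem \ref{usual}]
Let $t=a_n/\sqrt V$. We also allow $a_n=1$, in which case $\kappa=0$. Put
$$
\Phi(\eta)=\frac12\int_{-\eta}^\eta|\hat f(1+k)|^2dk,\qquad\text{so that}\qquad V-V(t)=\int_0^{t^2}\Phi(\eta)\frac{d\eta}\eta .
$$
By Proposition \ref{blocks} we have $m\le C\Theta\le CV$. So \eqref{muhat} gives $\Phi(\eta)\le C\eta V^2$ for $\eta\le\frac12$. Splitting the integral at $1/(V\log V)$, we obtain
$$
V-V(t)\le\Phi(t^2)\log(a_n^2\log V)+\frac{CV}{\log V}.
$$
Let $t'=1/\log(1/t)$. By Proposition \ref{blocks}, $V(t')\ge0$ for large $n$. Therefore
$$
V(t)\ge V(t)-V(t')\ge\Phi(t^2)\log\frac{t'^2}{t^2}.
$$
If $\kappa<1$, the last two displays yield $V-V(t)\le\frac\kappa{1-\kappa}V(t)+o(V)$. Hence
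$$
(1-\kappa)V-o(V)\le V(t)\le V .
$$
This also holds for $\kappa=1$, because $V(t)\ge0$.

For $a_n=1$ we get $t^2V(t)\to1$. Then \eqref{mgf} is the convergence of moment generating functions which proves (1).

In the setting of (2) we have $t^2V(t)\to\infty$. For $\kappa<1$ this follows from the last display. For $\kappa=1$ it follows from $V(t)\ge cV^{\R}\ge cV/\log V$, see \eqref{VVR}. Along a subsequence with $V(t)/V\to\rho$, Theorem \ref{main} thus gives
$$
\frac1{a_n^2}\log\E\, e^{\theta a_n^2Z_n}\longrightarrow\frac{\rho\,\theta^2}2 .
$$
The G\"artner--Ellis theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comb}]
Here $f_0=f$ and $m=2T$. The measure $-\mu$ consists of $2T$ unit masses at spacing $\frac12$. By \eqref{G}, uniformly in $0<\eta\le1$,
$$
\cR(\eta)=\sum_{|j|<2T}(2T-|j|)\,G_\eta(j/2)=4T\log\max(1,\eta T)+O(T).
$$
The negative correlations in Lemma \ref{goe} give $V^{\R}\le\E N^{\R}=O(T)$. Formulas \eqref{VR} and \eqref{Vfull}, which do not use the divergence of $V$, now yield
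$$
V=\frac{T\log T}{2\pi^2}+O(T),\qquad V(t)=\frac T{2\pi^2}\log\min(T,t^{-2})+O(T).
$$
So $(B)$ holds and $V(a_n/\sqrt V)/V\to1-\kappa$. The MDP follows from Theorem \ref{usual}.

For the last assertion take $t=\pi^2k_n/(T\log(T/k_n))$. Then $t\to0$ and $V(t)\sim\pi^{-2}T\log(T/k_n)$. Hence
$$
tV(t)\sim k_n,\qquad t^2V(t)\sim\frac{\pi^2k_n^2}{T\log(T/k_n)}\to\infty .
$$
The claim is now the MDP of Theorem \ref{main} at $x=\pm1$.
\end{proof}

\end{document}
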